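# Finding Strongly Knit Clusters without Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Schreiber, Stanton, and Tarjan proved that if $\beta>\frac12+\frac{\rho+\alpha}{2}$, then the $(\alpha,\beta)$-clusters of size $s$ that have $\rho$-champions can be found in time $O(m^{0.7}n^{1.2}+sn^{2+o(1)})$ in a graph with $n$ vertices and $m$ edges. Their proof depends on fast matrix multiplication.

This paper gives a proof of a few lines that uses no outside result and yields the bound $O(sn^2)$. A champion has at most $2s$ neighbors, so the expensive rows of the matrix product are never needed. Under the same gap condition, the argument also shows that at most $n$ clusters of all sizes together have $\rho$-champions, and that these can be found in time $O(mn)$.

## 1. Introduction

Communities in a social network overlap, and some people belong to none. The $(\alpha,\beta)$-clusters of [Mishra et al. 08] allow for both facts. Each member of such a cluster is adjacent to at least a $\beta$-fraction of it, and each nonmember to at most an $\alpha$-fraction. A member is a $\rho$-champion if its outside neighbors number at most $\rho$ times the size of the cluster.

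The main result of that paper, Theorem 6.3, states that when $\beta>\frac12+\frac{\rho+\alpha}{2}$, a threshold on common neighbors finds all clusters of size $s$ with $\rho$-champions in time $O(m^{0.7}n^{1.2}+sn^{2+o(1)})$. The proof has two parts. An elementary count shows that the threshold is correct. The number of common neighbors of every pair of vertices is then computed with the sparse matrix multiplication theorem of [Yuster and Zwick 05]. All the depth of the proof lies in that theorem.

Is the whole matrix product needed? A row of it is costly only when its vertex has high degree, and a vertex of high degree cannot champion a small cluster. The remaining rows can be computed directly, at no greater cost than checking the answer.

### 1.1. Contributions

We prove the theorem with the same hypothesis and the same threshold, and with running time $O(sn^2)$ (Theorem 4.2). Correctness and running time both come from one observation: a cluster turns into the neighborhood of its champion after a few deletions and insertions. The two estimates that this gives for correctness are those of [Mishra et al. 08, Lemma 6.2], which we derive again and do not claim as new. The simplification is that the same observation bounds the champion's degree, and this one inequality replaces fast matrix multiplication.

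We then drop the assumption that $s$ is known. For this, [Mishra et al. 08, Section 6.1] uses bounds on overlap and containment, a geometric sequence of trial sizes, and a larger gap. We show that under the original gap condition a single threshold, proportional to the champion's degree, serves for all sizes (Theorem 4.5).

## 2. Related Work

The clustering criterion, champions, and the threshold algorithm are from [Mishra et al. 08], of which [Mishra et al. 07] is a preliminary version. We know of no later proof of their theorem. The result they take from [Yuster and Zwick 05] multiplies two $n\times n$ matrices, each with at most $m$ nonzero entries, in $O(m^{0.7}n^{1.2}+n^{2+o(1)})$ operations. It rests in turn on fast square and rectangular matrix multiplication [Coppersmith and Winograd 90, Coppersmith 97].

Our tools are standard. We count common neighbors by the row-by-row sparse product of [Gustavson 78]. Treating low-degree vertices directly, and reserving matrix multiplication for the rest, is familiar from [Alon et al. 97] and underlies [Yuster and Zwick 05] itself. Here the high-degree part can be omitted. Selecting the vertices adjacent to a fixed fraction of a seed set, as in Section 4.2, is also a known device; see [Brakerski and Patt-Shamir 09].

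Later work recovers overlapping communities in other models. The randomized algorithms of [Arora et al. 11] sample from the neighborhood of a starting vertex, and they too exploit a bound on its degree. In [Balcan et al. 12], a rough approximation to a community is purified by voting. That paper also shows that without a champion assumption there can be $n^{\Omega(\log n)}$ $(\alpha,\beta)$-clusters. In [Basu and Seshadhri 26], triangle-rich subgraphs are approximately recovered when they have a "sole member," whose role resembles that of a champion. None of these results is used below.

## 3. Preliminaries

We fix notation, recall the definitions, and describe the only subroutine that we need.

### 3.1. Notation

The graph $G=(V,E)$ is undirected and is given by adjacency lists. As in [Mishra et al. 08], each vertex carries a self-loop, so $v$ belongs to its own neighborhood $\Gamma(v)$. There are $n$ vertices and $m$ edges, loops included. The *affinity* of $v$ with a set $X\subseteq V$ is
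$$a(v,X)=|\Gamma(v)\cap X|.$$
Arithmetic operations and comparisons take unit time.

### 3.2. Clusters, Champions, and the Gap

Let $0\le\alpha<\beta\le1$ and $0\le\rho\le1$.

**Definition 3.1.** A nonempty set $C\subseteq V$ is an *$(\alpha,\beta)$-cluster* if $a(v,C)\ge\beta|C|$ for every $v\in C$ and $a(v,C)\le\alpha|C|$ for every $v\notin C$. A vertex $c\in C$ is a *$\rho$-champion* of $C$ if $|\Gamma(c)\setminus C|\le\rho|C|$.

We write the gap condition $\beta>\frac12+\frac{\rho+\alpha}{2}$ as
$$\alpha+\rho<2\beta-1. \tag{3.1}$$
It implies that $\beta>\frac12$.

### 3.3. Scanning a Set

To *scan* a nonempty set $X$, give every vertex a counter equal to zero. Then, for each $u\in X$ and each $v\in\Gamma(u)$, add one to the counter of $v$. This computes $a(v,X)$ for all $v$ in time $O(n|X|)$. From these numbers and the degrees, a further $O(n)$ steps determine whether $X$ is an $(\alpha,\beta)$-cluster and which vertices are its $\rho$-champions.

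## 4. Finding the Clusters

This section proves that under (3.1), Algorithm 1 finds the clusters of size $s$ that have $\rho$-champions. It is the algorithm of [Mishra et al. 08] with the output test spelled out and with vertices of high degree skipped. Section 4.1 treats the form in which it was originally printed.

> **Algorithm 1.** (Clusters of a given size.)
>
> 1. Input: $G,\alpha,\beta,\rho$, and an integer $s\ge1$.
> 2. For each $c\in V$ with $|\Gamma(c)|\le 2s$:
>    - (a) Scan $\Gamma(c)$, and let $C=\{v: a(v,\Gamma(c))\ge(2\beta-1)s\}$.
>    - (b) If $|C|=s$, scan $C$, and output it if it is an $(\alpha,\beta)$-cluster with $\rho$-champion $c$.

The following lemma says that a champion's neighborhood is small and determines the cluster.

**Lemma 4.1.** *Assume (3.1), and let $c$ be a $\rho$-champion of an $(\alpha,\beta)$-cluster $C$ of size $s$. Then $|\Gamma(c)|\le2s$ and $C=\{v: a(v,\Gamma(c))\ge(2\beta-1)s\}$.*

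*Proof.* By Definition 3.1, $\Gamma(c)$ is obtained from $C$ by deleting at most $(1-\beta)s$ vertices and inserting at most $\rho s$. Hence $|\Gamma(c)|\le(1+\rho)s\le 2s$, and for every vertex $v$,
$$a(v,C)-(1-\beta)s\;\le\;a(v,\Gamma(c))\;\le\;a(v,C)+\rho s. \tag{4.1}$$
If $v\in C$, the left side is at least $(2\beta-1)s$. If $v\notin C$, the right side is at most $(\alpha+\rho)s<(2\beta-1)s$. □

**Theorem 4.2.** *If $\beta>\frac12+\frac{\rho+\alpha}{2}$, then the sets output by Algorithm 1 are precisely the $(\alpha,\beta)$-clusters of size $s$ that have $\rho$-champions. The running time is $O(sn^2)$, and in particular $O(m^{0.7}n^{1.2}+sn^{2+o(1)})$.*

*Proof.* By Lemma 4.1, a champion of such a cluster is not skipped, and step 2(a) builds the cluster from it. Step 2(b) accepts this cluster, and it accepts only clusters of the required kind. Each of the $n$ vertices costs at most two scans of sets of size at most $2s$, which is $O(sn)$ time. □

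This completes the proof of the main theorem. The constant in $O(sn^2)$ does not depend on $\alpha$, $\beta$, or $\rho$. A cluster is output once for each of its champions. To list it only once, output it only when $c$ is its first champion in a fixed order of $V$, which the scan in step 2(b) reveals.

### 4.1. The Algorithm as Originally Printed

The printed algorithm does not take $\rho$ as input. It applies the threshold of step 2(a) at every vertex $c$ and asks only whether the resulting candidate is an $(\alpha,\beta)$-cluster. By Lemma 4.1 it finds every cluster of size $s$ with a $\rho$-champion.

It can also find clusters with no $\rho$-champion, as its authors observed in their experiments. For example, attach a pendant vertex to each corner of a triangle, and take $\alpha=\frac13$, $\beta=1$, $\rho=0$, and $s=3$. The triangle is output although it has no $0$-champion. This is why step 2(b) tests for a champion. Once that test is present, skipping vertices of degree above $2s$ does not change the output.

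Our time bound does not depend on either change. As in the original time analysis, we test candidates of size $s$.

**Proposition 4.3.** *Let $\beta>\frac12$. All clusters of size $s$ output by the printed algorithm can be computed in time $O(sn^2)$, without knowledge of $\rho$.*

*Proof.* For each $c\in V$, scan $\Gamma(c)$, but abandon $c$ as soon as $s+1$ counters have reached $(2\beta-1)s$, since its candidate is then too large. When the scan ends or is abandoned, at most $s+1$ counters have reached the threshold, and each of them is at most $n$. Every other counter is below $s$. Thus the scan made at most $(s+1)n+sn$ increments. If the candidate has size $s$, one more scan tests it in time $O(sn)$. □

### 4.2. Clusters of Unknown Size

The deletions and insertions in Lemma 4.1 control the non-neighbors of $v$ just as they control its neighbors. When the two counts are compared, $s$ cancels.

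**Lemma 4.4.** *Assume (3.1), and let $c$ be a $\rho$-champion of an $(\alpha,\beta)$-cluster $C$ of any size. Then*
$$C=\Big\{v:\ a(v,\Gamma(c))\ge\frac{2\beta-1}{\beta+\rho}\,|\Gamma(c)|\Big\}. \tag{4.2}$$

*Proof.* Put $s=|C|$. Fix $v$, and let $x$ and $y$ be the numbers of its neighbors and non-neighbors in $\Gamma(c)$, so that $x+y=|\Gamma(c)|>0$. Inequality (4.1) bounds $x$. Since $v$ has $s-a(v,C)$ non-neighbors in $C$, the same deletions and insertions give
$$\beta s-a(v,C)\;\le\;y\;\le\;(1+\rho)s-a(v,C).$$
The ratio $x/(x+y)$ is nondecreasing in $x$ and nonincreasing in $y$. If $v\in C$, then $x\ge(2\beta-1)s$ and $y\le(1-\beta+\rho)s$, so
$$\frac{x}{x+y}\ge\frac{2\beta-1}{\beta+\rho}.$$
If $v\notin C$, then $x\le(\alpha+\rho)s$ and $y\ge(\beta-\alpha)s$, so
$$\frac{x}{x+y}\le\frac{\alpha+\rho}{\beta+\rho}<\frac{2\beta-1}{\beta+\rho}.$$
This proves (4.2). □

**Theorem 4.5.** *If $\beta>\frac12+\frac{\rho+\alpha}{2}$, then each vertex is a $\rho$-champion of at most one $(\alpha,\beta)$-cluster. Hence at most $n$ such clusters, of all sizes together, have $\rho$-champions. They can all be found in time $O(mn)$.*

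*Proof.* The right side of (4.2) is determined by $c$, which proves the first two claims. For each $c$, compute that set by scanning $\Gamma(c)$. A cluster $C$ containing $c$ satisfies $|C|\le|\Gamma(c)|/\beta<2|\Gamma(c)|$. So discard the set unless it contains $c$ and has fewer than $2|\Gamma(c)|$ vertices. If it survives, scan it, and output it if it is an $(\alpha,\beta)$-cluster with $\rho$-champion $c$. By Lemma 4.4, no cluster with a $\rho$-champion is missed. The total time is $O(n\sum_c|\Gamma(c)|)=O(mn)$. □

For comparison, [Mishra et al. 08, Section 6.1] requires a $\theta>0$ with $(1-\beta+\alpha+\rho)(1+\theta)<\beta$ and $1+\theta<\frac{1-\alpha}{1-\beta}$. The first of these conditions implies (3.1). The bounds obtained there are $n\log_{1+\theta}n$ clusters and time $O(n^2\Delta\log_{1+\theta}\Delta)$, where $\Delta$ is the maximum degree. Since $m\le n\Delta$, Theorem 4.5 removes both logarithms.

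Uniqueness can fail when (3.1) becomes an equality. In a 4-cycle with self-loops, take $\beta=1$ and $\alpha=\rho=\frac12$. Each pair of consecutive vertices is a cluster championed by both of its members, so each vertex champions two clusters.

## 5. Summary and Future Work

When $\beta>\frac12+\frac{\rho+\alpha}{2}$, the neighborhood of a $\rho$-champion is close enough to its cluster to identify it, and small enough to scan. This proves the theorem of Mishra, Schreiber, Stanton, and Tarjan by counting alone, and it removes the need to know the cluster size.

A scan can still be expensive when the scanned set contains vertices of very high degree. It would be interesting to know whether, under the same gap condition, the clusters with champions can be listed in nearly linear time in sparse graphs that contain such vertices.
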